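\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Deterministic, Non-Wasteful, and Proportional Cake Cutting\\ with Asymptotically Optimal Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic direct-revelation cake cutting mechanisms for $n\ge2$ agents with piecewise constant valuations. Menon and Larson showed that if such a mechanism is non-wasteful and guarantees every agent a value of $\beta$, where $0<\beta\le 1/n$, then the worst-case gain from misreporting is at least $\beta/3$. We raise this bound to $\max\{\beta(1-\beta)/(2-\beta),\ \beta/(1+16\beta)\}$. We then show that the new bound is asymptotically tight as $\beta\to0$: for every $\eta>0$ there is such a mechanism in which no agent gains more than $\beta+\eta$. In particular, the optimal worst-case gain for non-wasteful proportional mechanisms lies between $1/(n+16)$ and $1/n$, where the previous bounds were $1/(3n)$ and $1/2$. Our mechanism is finite but may make exponentially many cuts.
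\end{abstract}

\section{Introduction}

Suppose that $n$ agents must share a divisible resource whose parts they value differently. This is the cake cutting problem \citep{steinhaus}. Three requirements on a mechanism for it are natural. It should be proportional, giving each agent at least $\frac1n$ of her value for the whole. It should be non-wasteful, giving every part that somebody wants to somebody who wants it. And it should be strategyproof, so that nobody profits from lying.

\citet[Theorem 1]{ml} proved that for deterministic mechanisms these requirements conflict even when two of them are relaxed. For piecewise constant valuations, no non-wasteful mechanism is $\epsilon_1$-strategyproof and $\epsilon_2$-proportional if $3\epsilon_1+\epsilon_2<\frac1n$. Writing $\beta=\frac1n-\epsilon_2$ for the value guaranteed to each agent, their condition reads $\epsilon_1<\beta/3$. They had no accompanying upper bound, and they asked whether a non-wasteful proportional mechanism can be $\epsilon$-strategyproof for some $\frac1{3n}\le\epsilon<1-\frac1n$.

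Our objective is to locate the boundary of this impossibility. We show that it is the line $\epsilon_1+\epsilon_2=\frac1n$, up to an error of at most $16\beta^2$ in $\epsilon_1$. Our contributions, all for deterministic direct-revelation mechanisms and piecewise constant valuations, are the following.

\begin{enumerate}[label=\alph*)]
\item In Section~\ref{lower} we strengthen the impossibility. The new bound is strictly larger than $\beta/3$ except when $n=2$ and $\epsilon_2=0$, where the two coincide.
\begin{enumerate}[label=\arabic*.]
\item \emph{For $n\ge2$, $0\le\epsilon_2<\frac1n$, and $\beta=\frac1n-\epsilon_2$, no non-wasteful mechanism is $\epsilon_1$-strategyproof and $\epsilon_2$-proportional if $\epsilon_1<\max\bigl\{\frac{\beta(1-\beta)}{2-\beta},\frac{\beta}{1+16\beta}\bigr\}$.}
\end{enumerate}
\item In Section~\ref{upper} we give a mechanism that matches this bound to first order in $\beta$, and a better one for two agents. Together they answer the question above positively for every $n\ge2$.
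\begin{enumerate}[label=\arabic*.,start=2]
\item \emph{For $n\ge2$ and $0\le\epsilon_2<\frac1n$, a non-wasteful, $\epsilon_1$-strategyproof, and $\epsilon_2$-proportional mechanism exists whenever $\epsilon_1+\epsilon_2>\frac1n$.}
\item \emph{For $n=2$, such a mechanism exists with $\epsilon_1=\beta(1-\beta)$, where $\beta=\frac12-\epsilon_2$.}
\end{enumerate}
\end{enumerate}

\subsection{Related Work}

We group earlier work by its input model. In the direct-revelation model, \citet{chen} gave a deterministic, strategyproof, and envy-free mechanism for piecewise uniform valuations. For piecewise constant valuations, \citet{aziz} showed that strategyproofness and non-wastefulness are incompatible with robust proportionality. \citet{bei17} and \citet{ml} showed this for ordinary proportionality, the latter in the quantitative form that we improve. \citet{bst} later proved that for two agents no deterministic strategyproof mechanism is proportional, or even sufficiently close to proportional, whether or not it is wasteful. Their theorem and our lower bound are incomparable: we assume non-wastefulness, but we treat approximate strategyproofness, every $n$, and every positive guarantee.

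The closest positive result is due to \citet[Theorem 3.1]{btwy}. They show that under maximum Nash welfare, which is proportional and non-wasteful, an agent can at most double her value by lying. That rule is therefore $\frac12$-strategyproof. This already answers the question of Menon and Larson for $n\ge3$, and it is the best earlier upper bound we know for non-wasteful proportional mechanisms. Their Lemma 3.5 shows that the gain under that rule does approach $\frac12$ as $n$ grows. Without requiring non-wastefulness, both \citet{ml} and \citet{btwy} give $\frac14$-strategyproof proportional mechanisms for two agents.

In the Robertson-Webb query model, \citet{bm} showed that deterministic strategyproof protocols leave some agent with nothing. \citet{kos} showed that several classical protocols admit a gain of $1-\frac1n$.

Some of our ingredients are borrowed. The two deviations in Claim~\ref{c:dev} follow the proof of \citet{ml}. Turning fractional shares into pieces by subdividing intervals of constancy is standard \citep{chen}. Our ownership rule spreads random priority over the cake, and averaging over priority orders was used for cake cutting by \citet{aziz}. Priority orders that depend on the reports appear, for a different purpose, in \citet{hst}.

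\section{Preliminaries}

The cake is $[0,1]$ and the agents are $[n]=\{1,\dots,n\}$. A piece is a finite union of intervals, and $|X|$ is the length of a piece $X$. We ignore finite sets of points throughout. Agent $i$ has a density $v_i\ge0$ and values $X$ at $V_i(X)=\int_Xv_i$, with $V_i([0,1])=1$. She \emph{desires} the points of $S_i=\{x:v_i(x)>0\}$. If $|X|>0$, then $u_X$ denotes the uniform density on $X$.

\subsection{Input model}

All true and reported densities are piecewise constant, with any finite number of real breakpoints. A mechanism $\mathcal M$ maps each profile $(v_1,\dots,v_n)$ to disjoint pieces $A_i=\mathcal M_i(v_i,v_{-i})$. In particular, all mechanisms in this paper are deterministic.

\subsection{Properties of cake cutting mechanisms}

A mechanism is \emph{non-wasteful} if every point desired by some agent goes to an agent who desires it. Other points may be discarded.

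\begin{definition}[$\epsilon$-proportionality]
For $0<\beta\le\frac1n$, a mechanism \emph{guarantees} $\beta$ if $V_i(A_i)\ge\beta$ for all profiles and all $i$. It is $\epsilon$-proportional if it guarantees $\frac1n-\epsilon$, and proportional if it guarantees $\frac1n$.
\end{definition}

\begin{definition}[$\epsilon$-strategyproofness]
A mechanism is $\epsilon$-strategyproof if the gain $V_i(\mathcal M_i(v_i',v_{-i}))-V_i(\mathcal M_i(v_i,v_{-i}))$ is at most $\epsilon$ for all $i$, $v_i$, $v_i'$, and $v_{-i}$.
\end{definition}

We write $\epsilon^*(n,\beta)$ for the infimum of all $\epsilon$ such that some non-wasteful $\epsilon$-strategyproof mechanism for $n$ agents guarantees $\beta$.

\section{Limits of non-wasteful mechanisms}\label{lower}

The bound $\beta/3$ comes from three profiles. To go further, we compare the ways in which two agents split many different pieces. The key fact is that cake won by one agent in one contest can hardly overlap cake won by the other agent in another contest. Repeated use of the guarantee then forces an overlap that is too large.

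\begin{theorem}\label{t:lower}
Let $n\ge2$ and $0<\beta\le\frac1n$. If a deterministic non-wasteful mechanism for $n$ agents with piecewise constant valuations guarantees $\beta$ and is $\epsilon$-strategyproof, then
\[
\epsilon\ \ge\ \max\Bigl\{\frac{\beta(1-\beta)}{2-\beta},\ \frac{\beta}{1+16\beta}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\Omega=[0,\frac12]$. Agents $3,\dots,n$ always report $u_{[1/2,1]}$, and all densities of agents 1 and 2 vanish outside $\Omega$. We list only the first two reports. The following claim also holds with the two agents exchanged.

\begin{claim}\label{c:dev}
Let $Z\subseteq\Omega$ have positive length, and let $v$ be constant on $Z$. Suppose that some report of agent 2 obtains all of $Z$ against $v$. Suppose also that some report of agent 1, positive on all of $\Omega$, obtains a fraction $p$ of $Z$ against $u_Z$. Then $V(Z)(p-\epsilon)\le\epsilon$.
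\end{claim}

\begin{proof}
At $(v,u_Z)$, agent 2 could obtain value 1, so she receives at least a fraction $1-\epsilon$ of $Z$. Hence agent 1 has value at most $1-(1-\epsilon)V(Z)$. If agent 1 switches to the report in the statement, non-wastefulness gives her all of $\Omega\setminus Z$, and her value becomes $1-(1-p)V(Z)$. The difference is at most $\epsilon$.
\end{proof}

\textbf{i) The first bound.} Fix $0<\tau<1$ and let $X_0=\Omega$. Given $X_t$, put $w_t=(1-\tau)u_{X_t}+\tau u_\Omega$. Let $X_{t+1}$ be the part of $X_t$ that agent 2 receives at $(w_t,u_{X_t})$, and let $s_t=|X_{t+1}|/|X_t|$. The guarantees of the two agents give $\beta\le s_t\le\frac{1-\beta}{1-\tau}$.

Apply Claim~\ref{c:dev} with $v=w_t$, $Z=X_{t+1}$, and the report $w_{t+1}$. Here $p=1-s_{t+1}$ and $V(Z)\ge(1-\tau)s_t$, so
\[
(1-\tau)\,s_t\,(1-s_{t+1}-\epsilon)\le\epsilon .
\]
(The inequality is trivial when the last factor is negative.) Let $s=\liminf s_t$. Passing to a subsequence on which $s_{t+1}\to s$ gives $(1-\tau)s(1-s-\epsilon)\le\epsilon$. Letting $\tau\to0$ and taking a limit point, we find $s\in[\beta,1-\beta]$ with
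\[
\epsilon\ge\frac{s(1-s)}{1+s}=2-s-\frac2{1+s}.
\]
This function is concave, so its minimum is at an endpoint. As $\beta\le\frac12$, the minimum is $\frac{\beta(1-\beta)}{2-\beta}$.

\medskip
\textbf{ii) The second bound.} For a piece $X\subseteq\Omega$ of positive length, let $A(X)$ and $B(X)$ be the parts of $X$ given to agents 1 and 2 at $(u_X,u_X)$. They partition $X$, and each has length at least $\beta|X|$.

\begin{claim}\label{c:overlap}
For all such $X$ and $X'$, we have $(1-4\epsilon)\,|A(X)\cap B(X')|\le\epsilon\,(|X|+|X'|)$.
\end{claim}

\begin{proof}
Let $Z=A(X)\cap B(X')$, assume $|Z|>0$, and put $p=|A(Z)|/|Z|$. Suppose that agent 1 has density $(1-\tau)u_Z+\tau u_\Omega$, and let $p'$ be the fraction of $Z$ she obtains by reporting it against $u_Z$. Her value is at most $(1-\tau)p'+\tau$, while reporting $u_Z$ would give at least $(1-\tau)p$. Thus $p'\ge p-\frac{\epsilon+\tau}{1-\tau}$.

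Agent 2 obtains all of $Z$ against $u_{X'}$ by reporting $u_{X'}$. So Claim~\ref{c:dev} with $v=u_{X'}$ gives, as $\tau\to0$,
\[
|Z|(p-2\epsilon)\le\epsilon|X'|.
\]
Exchanging the agents gives $|Z|(1-p-2\epsilon)\le\epsilon|X|$. Now add the two inequalities.
\end{proof}

Suppose that $\epsilon<\frac\beta{1+16\beta}$. Then $\gamma=\frac\epsilon{1-4\epsilon}$ satisfies $0\le\gamma<\frac\beta{1+12\beta}$, and
\begin{equation}\label{overlap}
|A(X)\cap B(X')|\le\gamma\,(|X|+|X'|).
\end{equation}
By symmetry, assume that $W=A(\Omega)$ is at least half of $\Omega$. Measure lengths in units of $|W|$, so that $|W|=1$ and $|\Omega|\le2$. By \eqref{overlap} with $X=\Omega$,
\begin{equation}\label{cap}
|B(T)|\le3\gamma<1\qquad\text{for every piece }T\subseteq W\text{ of positive length}.
\end{equation}

We now build pieces that contradict \eqref{cap}. Let $U_0=\emptyset$. Given $U_t\subseteq W$ with $|U_t|\le3\gamma$, choose a piece $Y_t\subseteq B(W\setminus U_t)$ of length exactly $\beta(1-3\gamma)$. Put $T_t=U_t\cup Y_t$ and $U_{t+1}=B(T_t)$. Then $|T_t|\le\beta+3\gamma$, and by \eqref{cap} the construction never stops. Two applications of \eqref{overlap} give
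\begin{align*}
|A(T_t)\cap Y_t|&\le\gamma(|T_t|+|W\setminus U_t|)=\gamma(1+|Y_t|)\le\gamma(1+\beta),\\
|A(T_t)\cap U_t|&\le\gamma(|T_t|+|T_{t-1}|)\le2\gamma(\beta+3\gamma)\qquad(t\ge1).
\end{align*}
Since $\gamma\le\beta$, for every $t\ge1$ we get
\[
|U_{t+1}|-|U_t|=|Y_t|-|A(T_t)|\ge\beta-\gamma(1+6\beta+6\gamma)\ge\beta-\gamma(1+12\beta)>0 .
\]
So $|U_t|$ grows by a fixed positive amount at each step, contradicting \eqref{cap}.
\end{proof}

\section{Matching the bound}\label{upper}

Can a mechanism come close to Theorem~\ref{t:lower}? We show that one can, for any number of agents.

\begin{theorem}\label{t:upper}
For all $n\ge2$, $0<\beta\le\frac1n$, and $\eta>0$, there is a deterministic non-wasteful mechanism for $n$ agents with piecewise constant valuations that guarantees $\beta$ and is $(\beta+\eta)$-strategyproof.
\end{theorem}

At a high level, each point has an owner. The other agents who desire the point receive rations of about $\beta$, and the owner keeps the rest. These fractions are converted into intervals on a grid that is fine compared with every report. Only the agent with the most complex valuation can exploit the conversion, so we place her rations, and those she pays, where she prefers them. The agent with the second most complex valuation could exploit that placement, and she is compensated with a limited choice of her own.

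\paragraph{Sizes and partitions.}
Fix a multiple $K$ of $n!$ with $K\ge\max\{4,2n/\eta\}$, and put $\delta=n/K\le\eta/2$. Since $N^2\le4^{N-1}$,
\begin{equation}\label{small}
nN^2K^{-N}\le\delta\qquad\text{for all integers }N\ge1.
\end{equation}
The \emph{size} $N_i$ of a report $v_i$ is the least integer congruent to $i$ modulo $n$ that is at least $\max v_i$ and at least the number of breakpoints of $v_i$. Sizes are positive and distinct. The agents with the largest and second largest sizes are the \emph{leader} and the \emph{runner-up}.

Let $\Gamma_N$ divide the cake into $K^N$ equal intervals, called cells. For $T\subseteq[n]$, let $\Pi_T$ be $\Gamma_{1+\max_{i\in T}N_i}$ cut further at the breakpoints of the agents in $T$, with $\Pi_\emptyset=\Gamma_1$. We write $\Pi_{-i}$ and $\Pi_{-bi}$ when $T$ omits only $i$, or only $b$ and $i$. Enlarging $T$ refines $\Pi_T$.

\paragraph{Owners.}
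For each $N\ge0$, fix orderings $\pi_N(x)$ of the agents that are constant on the cells of $\Gamma_{N+1}$, and such that each of the $n!$ orderings occupies a fraction $1/n!$ of every cell of $\Gamma_N$.

A point $x$ is offered to the agents one at a time. An agent who does not desire $x$ declines it, and the first who desires it becomes its \emph{owner}. Each offer goes to the first agent in $\pi_N(x)$ who has not had one, where $N$ is the largest size among those who have declined (initially $N=0$).

Let $P_i$ be the set of points offered to $i$, so that she owns $O_i=P_i\cap S_i$. For $b\ne i$, let $P_{bi}$ be the set of points offered to $b$ with no earlier offer to $i$, and let $G_{bi}=P_{bi}\cap S_b=O_b\setminus P_i$. A report is not consulted until its agent gets an offer, so we have the following.
\begin{itemize}
\item $P_{bi}$ does not depend on $v_b$ or $v_i$, and it is a union of cells of $\Pi_{-bi}$.
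\item $P_i$ and the sets $G_{bi}$, $b\neq i$, partition the cake. They do not depend on $v_i$, and they are unions of cells of $\Pi_{-i}$.
\item $P_b\cap S_i\subseteq P_{bi}$.
\end{itemize}

\paragraph{Rations.}
Let $b\ne i$, and let $C\subseteq P_{bi}$ be a cell of $\Pi_{-bi}$. Let $k-1$ be the number of agents other than $b$ and $i$ who desire $C$, and put $\sigma=1-k\beta$. Then $1\le k\le n-1$ and $\sigma\ge\beta$.

The \emph{core} $I^\circ$ of an interval $I\subseteq C$ is the union of the cells of $\Gamma_{N_b}$ that lie in $I$ and on which $v_b$ is constant. Order the points by increasing $v_b$, breaking ties from left to right, and let $L(I)$ be the initial segment of $I^\circ$ of length $k\beta|I^\circ|$. On $I$, define
\[
r_I=\begin{cases}1/k&\text{on }L(I),\\0&\text{on }I^\circ\setminus L(I),\\ \beta&\text{on }I\setminus I^\circ,\end{cases}
\qquad\qquad h_I=1-k\,r_I .
\]
Thus $r_I$ is one ration and $h_I$ is what remains after $k$ rations. They depend on $i$ only through $k$. Both take values in $[0,1]$, and their averages on $I$ are $\beta$ and $\sigma$.

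\begin{claim}\label{c:ration}
\begin{enumerate}[label=(\alph*)]
\item $\int_{I\cap S_b}r_I\le\beta|I\cap S_b|$ and $\int_Ir_Iv_b\le\beta V_b(I)$. Hence $\int_Ih_Iv_b\ge\sigma V_b(I)$.
\item If $0\le g\le1$ and $\int_Ig\le\sigma|I|$, then $\int_Igv_b\le\int_Ih_Iv_b+N_b|I\setminus I^\circ|$.
\item If $I'\subseteq I$ is an interval, then $|L(I)\setminus L(I')|\le|I^\circ\setminus(I')^\circ|$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The functions $\one_{S_b}$ and $v_b$ are nondecreasing in the chosen order. So their averages on $L(I)$ are at most their averages on $I^\circ$.

(b) Choose $\theta\in[0,N_b]$ with $v_b\le\theta$ on $L(I)$ and $v_b\ge\theta$ on $I^\circ\setminus L(I)$. Then $\int_I(g-h_I)v_b\le\int_I(g-h_I)(v_b-\theta)$. The last integrand is nonpositive on $I^\circ$ and at most $N_b$ elsewhere.

(c) Both $L(I)\cap(I')^\circ$ and $L(I')$ are initial segments of $(I')^\circ$. If the first lies in the second, then $L(I)\setminus L(I')\subseteq I^\circ\setminus(I')^\circ$. Otherwise $L(I')\subseteq L(I)$, and the difference has length $k\beta|I^\circ\setminus(I')^\circ|$.
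\end{proof}

For a finite partition $\mathcal I$ of $C$ into intervals, let $r_{\mathcal I}$ equal $r_I$ on each $I\in\mathcal I$. There are finitely many such functions, since each is determined by its cores. Let $\mathcal R_i$ be the set of functions on $[0,1]\setminus P_i$ that, for every $b\ne i$ and every cell $C\subseteq P_{bi}$ of $\Pi_{-bi}$, agree on $C\cap S_b$ with a convex combination of the functions $r_{\mathcal I}$. This polytope does not depend on $v_i$. It contains the constant $\beta$, because short intervals have empty cores.

\paragraph{The mechanism.}
Let $m$ be the leader and $j$ the runner-up, and put $\beta'=\beta/(1-\beta)$. We first assign each agent $i$ a share $f_i(x)$ of each point. Unspecified shares are zero, and ties are broken by a fixed rule.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \emph{Outside $P_m$.} Call a step function $y:[0,1]\setminus P_m\to[0,1]$ feasible if it vanishes outside $S_m$ and there is an $r\in\mathcal R_m$ with $\int_Qy\le\int_Qr$ for every cell $Q$ of $\Pi_{-m}$ outside $P_m$. The leader receives a feasible $y$ that maximizes $\int yv_m$. At a point owned by $b$, each agent other than $b$ and $m$ who desires it receives $\beta'(1-y)$, and $b$ receives the rest.

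\item \emph{On $P_m\setminus S_m$.} At a point that has an owner, each other agent who desires it receives $\beta$, and the owner receives the rest.

\item \emph{On $O_m$.} Rations here are taken with $b=m$. For each cell $Q\subseteq P_m$ of $\Pi_{-m}$, each agent other than $m$ and $j$ who desires $Q$ receives $r_Q$ on $Q\cap S_m$.

For each cell $C\subseteq P_{mj}$ of $\Pi_{-mj}$, choose a partition $\mathcal I$ of $C$ into intervals that are unions of cells of $\Pi_{-m}$. For each cell $Q\subseteq C$ of $\Pi_{-m}$ that $j$ desires, she receives $\sigma r_{\mathcal I}+(1-\sigma)r_Q$ on $Q\cap S_m$. The partition is chosen to maximize her value. The leader receives the rest of $O_m$.

\item \emph{Cutting.} Refine $\Pi_{[n]}$ until all shares are constant on each cell, and cut each cell into consecutive intervals in the proportions $f_1,\dots,f_n$. Points without an owner are discarded.
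\end{enumerate}

Averaging $y$ on the cells of $\Pi_{[n]}$ preserves feasibility and value, so Step 1 is a finite linear program. The owner's share there is $(1-(k-1)\beta')(1-y)=\sigma(1-y)/(1-\beta)\ge0$. In Step 2 the owner's share is at least $\beta$.

For a cell $Q\subseteq P_i$ of $\Pi_{-i}$, let $k_Q$ be the number of agents other than $i$ who desire $Q$, and put $\sigma_Q=1-k_Q\beta$. In Step 3, all rations on $Q$ use $k=k_Q$. We define $h_Q$ with this $k$, and put $h_Q=1$ if $k_Q=0$. The leader's share on $Q\cap S_m$ is then
\begin{equation}\label{share}
f_m=\begin{cases}h_Q&\text{if $j$ does not desire }Q,\\[2pt]
(1-\frac\sigma k)h_Q+\frac\sigma k\,h_I&\text{if $j$ desires $Q$, where }Q\subseteq I\in\mathcal I.\end{cases}
\end{equation}
So all shares are nonnegative. At each desired point they sum to 1 and go only to agents who desire it. Hence the mechanism is non-wasteful. For every union $X$ of cells of $\Pi_{[n]}$, Step 4 gives $|A_i\cap X|=\int_Xf_i$ and $V_i(A_i\cap X)=\int_Xf_iv_i$. We will also use the identity
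\begin{equation}\label{identity}
\Bigl(1-\frac\sigma k\Bigr)\sigma+\frac\sigma k=\sigma(1+\beta).
\end{equation}

\begin{claim}\label{c:fair}
The mechanism guarantees $\beta$. Moreover, let $i\ne m$, and let $q(x)$ be the number of agents other than $i$ and $m$ who desire $x$. Then
\begin{equation}\label{truth}
V_i(A_i\cap P_i)\ge\int_{P_i}\bigl(1-(q+1)\beta\bigr)v_i,\qquad
V_i(A_i\cap G_{bi})\ge\beta V_i(G_{bi})\quad(b\ne i,m).
\end{equation}
\end{claim}

\begin{proof}
We show that every agent gets a fraction $\beta$ of her value both outside and inside $P_m$.

\emph{Outside $P_m$.} For the leader, $y=\beta\one_{S_m}$ is feasible. Now let $C\subseteq P_{bm}$ be a cell of $\Pi_{-bm}$. The set $C\cap S_b$ is a union of cells of $\Pi_{-m}$, on each of which $v_b$ is constant. So feasibility and Claim~\ref{c:ration}(a) give
\[
\int_{C\cap S_b}y\le\beta|C\cap S_b|,\qquad\int_{C\cap S_b}yv_b\le\beta V_b(C).
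\]
Therefore $b$ gets at least $\sigma V_b(C)\ge\beta V_b(C)$ from $C\cap S_b$. An agent $i\ne b,m$ has constant density on $C$, so she gets at least $\beta'(1-\beta)V_i(C\cap S_b)=\beta V_i(C\cap S_b)$.

For $b\neq m$, the set $O_b$ consists of $G_{bm}$, where these estimates apply, and $O_b\cap P_m$, where Step 2 applies. Taking $b=i$ gives the first inequality in \eqref{truth}. The second follows since $G_{bi}\cap S_i=O_b\cap S_i$.

\emph{Inside $P_m$, for $i\ne m$.} If $i$ is the runner-up, her actual choice is at least as good as the partition into single cells of $\Pi_{-m}$. So in every case we may suppose that she receives $r_Q$ in Step 3. Let $Q\subseteq P_m$ be a cell of $\Pi_{-m}$ that she desires, and put $k=k_Q$. On $Q\cap S_m$ we have $f_i=r_Q$. On $(Q\setminus Q^\circ)\setminus S_m$ we have $f_i\ge\beta=r_Q$.

The remainder $Q^\circ\setminus S_m$ is a union of cells of $\Gamma_{N_m}$. In each of these the leader declines, so all later offers follow $\pi_{N_m}$. Each of the $k$ agents who desire the cell thus owns exactly a fraction $1/k$ of it. By symmetry, $f_i$ has average $1/k\ge r_Q$ on that cell. Altogether $\int_Qf_i\ge\int_Qr_Q=\beta|Q|$, and $v_i$ is constant on $Q$.

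\emph{Inside $P_m$, for the leader.} The runner-up desires no cell $Q\subseteq P_m\setminus P_{mj}$. By \eqref{share} and Claim~\ref{c:ration}(a), such a cell gives the leader at least $\sigma_QV_m(Q)\ge\beta V_m(Q)$. Next, let $I$ be an interval chosen in Step 3, with parameters $k$ and $\sigma$. Every cell $Q\subseteq I$ satisfies
\[
\int_Qf_mv_m\ge\Bigl(1-\frac\sigma k\Bigr)\sigma V_m(Q)+\frac\sigma k\int_Qh_Iv_m .
\]
If $j$ desires $Q$, this follows from \eqref{share} and Claim~\ref{c:ration}(a). Otherwise $\sigma_Q=\sigma+\beta$, so the left side is at least $(\sigma+\beta)V_m(Q)$, while by \eqref{identity} the right side is at most $\sigma(1+\beta)V_m(Q)$. Summing over $Q$ and applying Claim~\ref{c:ration}(a) to $I$ gives $\int_If_mv_m\ge\sigma V_m(I)\ge\beta V_m(I)$.
\end{proof}

Next we bound what an agent can obtain with an arbitrary report.

\begin{claim}\label{c:menu}
Fix $i$ and $v_{-i}$. Let $c$ have the largest size among the other agents, and let $q(x)$ count the agents other than $i$ and $c$ who desire $x$. Let $A'$ be the piece that $i$ receives under some report.
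\begin{enumerate}[label=(\alph*)]
\item Let $Q\subseteq P_i$ be a cell of $\Pi_{-i}$. Then $|A'\cap Q|/|Q|$ is at most $\sigma_Q$ if $c$ does not desire $Q$, and at most $\sigma_Q/(1-\beta)$ if she does. In both cases it is at most $1-q\beta$.
\item There is an $r\in\mathcal R_i$ with $|A'\cap Q|\le\frac1{1-\beta}\int_Qr$ for every cell $Q$ of $\Pi_{-i}$ outside $P_i$, and with $|A'\cap Q|\le\int_Qr$ when $Q\subseteq G_{ci}$.
\end{enumerate}
\end{claim}

\begin{proof}
If $c$ does not desire $Q$, then $\sigma_Q=1-q\beta$. If she does, then $\sigma_Q/(1-\beta)=1-q\beta'$. So the last sentence of (a) follows from the one before it. Under the report, the leader is either $i$ or $c$.

If it is $i$, then (a) follows from \eqref{share} and \eqref{identity}, because $h_I\le1$ and $1+\beta\le\frac1{1-\beta}$. Part (b) is the constraint of Step 1.

Suppose it is $c$. In $Q\subseteq P_i$, agent $i$ has a share only at points that she owns. If such a point is in $P_c$, then $c$ declined it and the share is $\sigma_Q$. Otherwise the share is at most $1-q\beta'$. This proves (a). On $G_{ci}$, within each cell of $\Pi_{-ci}$, Step 3 gives her at most one function $r_{\mathcal I}$ or a convex combination of two. On $G_{bi}$ with $b\ne c$, Steps 1 and 2 give her at most $\beta'$, and we take $r=\beta$ there. This proves (b).
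\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
It remains to bound the gain by $\beta+2\delta$. All notation refers to the truthful profile, and $A'$ is the piece obtained by the agent who deviates.

\medskip
\textbf{Case i): the leader deviates.} By Claim~\ref{c:menu}(b), the function $(1-\beta)\one_{A'\cap S_m}$ is feasible in Step 1. So her gain outside $P_m$ is at most $\beta V_m([0,1]\setminus P_m)$.

Inside $P_m$, write $e(I)=N_m|I\setminus I^\circ|$. Suppose the interval $I$ is a union of cells of $\Pi_{-m}$. Since $\Gamma_{N_m}$ refines $\Gamma_{1+N_j}$, the set $I\setminus I^\circ$ is covered by cells of $\Gamma_{N_m}$ with some agent's breakpoint in their interior. There are at most $nN_m$ such cells. By \eqref{small}, the sum of $e$ over any disjoint family of such intervals is at most $\delta$.

Let $Q\subseteq P_m$ be a cell of $\Pi_{-m}$. If $j$ does not desire $Q$, then Claim~\ref{c:menu}(a) and Claim~\ref{c:ration}(b) with $g=\one_{A'}$ bound the gain on $Q$ by $e(Q)$. (If $k_Q=0$, there is no gain.) If $j$ desires $Q$, we take $g=(1-\beta)\one_{A'}$ instead and get
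\[
V_m(A'\cap Q)\le\int_Qh_Qv_m+\beta V_m(Q)+e(Q).
\]
Every cell of the second kind lies in an interval $I$ chosen in Step 3. Let $I_1=I\cap S_j$ and $I_0=I\setminus S_j$. By \eqref{share}, the gain on $I$ is at most
\[
\beta V_m(I_1)+\frac\sigma k\sum_{Q\subseteq I_1}\int_Q(h_Q-h_I)v_m+\sum_{Q\subseteq I}e(Q).
\]
Let $g$ equal $h_Q$ on each $Q\subseteq I_1$ and $\sigma$ on $I_0$. Its average on $I$ is $\sigma$, so Claim~\ref{c:ration}(b) gives
\[
\sum_{Q\subseteq I_1}\int_Q(h_Q-h_I)v_m\le\int_{I_0}(h_I-\sigma)v_m+e(I)\le k\beta V_m(I_0)+e(I).
\]
Thus the gain on $I$ is at most $\beta V_m(I)+e(I)+\sum_{Q\subseteq I}e(Q)$. Summing over the cake, the total gain is at most $\beta+2\delta$.

\medskip
\textbf{Case ii): an agent $i\ne m$ deviates.} Here $c=m$ in Claim~\ref{c:menu}. The partition $\Pi_{-i}$ refines $\Gamma_{N_i}$, so the cells on which $v_i$ is not constant are worth at most $N_i^2K^{-N_i}\le\delta$ to her in total. On all other cells, the length bounds of Claim~\ref{c:menu} become value bounds.

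For $b\ne i,m$, the cells of $\Pi_{-bi}$ are shorter than those of $\Gamma_{N_b}$. So all cores are empty, and every $r\in\mathcal R_i$ equals $\beta$ on $G_{bi}$. Hence, for some $r\in\mathcal R_i$,
\[
V_i(A')\le\delta+\int_{P_i}(1-q\beta)v_i+\sum_{b\ne i,m}\beta'V_i(G_{bi})+\int_{G_{mi}}rv_i .
\]
Compare this with \eqref{truth}, noting that $\beta'-\beta\le\beta$. The gain is at most $\beta+2\delta$ once we show that
\begin{equation}\label{last}
\int_{G_{mi}}rv_i\le V_i(A_i\cap G_{mi})+\beta V_i(G_{mi})+\delta .
\end{equation}

By convexity, we may assume that $r$ comes from a single partition of each cell $C\subseteq P_{mi}$ of $\Pi_{-mi}$ into intervals $J$. If $v_i$ is constant on $J$, then $J$ contributes at most $\beta V_i(J\cap S_m)$ by Claim~\ref{c:ration}(a). Call the other intervals \emph{exceptional}. There are at most $N_i$ of them.

If $i$ is not the runner-up, then $\Pi_{-mi}$ refines $\Gamma_{N_i}$. The exceptional intervals are then worth at most $\delta$ in total, and \eqref{last} follows.

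If $i$ is the runner-up, then for each exceptional $J$ let $J'$ be the union of the cells of $\Gamma_{N_i}$ contained in $J$. We have $|J\setminus J'|\le2K^{-N_i}$. Since $\Gamma_{N_m}$ refines $\Gamma_{N_i}$, we also have $(J')^\circ=J^\circ\cap J'$. So $|L(J)\setminus L(J')|\le2K^{-N_i}$ by Claim~\ref{c:ration}(c). As $\frac1k=\beta+\frac\sigma k$,
\[
r_J\le\beta+\frac\sigma k\one_{L(J)}\qquad\text{and}\qquad\sigma r_{J'}\ge\frac\sigma k\one_{L(J')}.
\]
Therefore
\[
\int_{J\cap S_m}r_Jv_i\le\beta V_i(J\cap S_m)+\int_{J'\cap S_m}\sigma r_{J'}v_i+2N_iK^{-N_i}.
\]
By \eqref{small}, the last terms sum to at most $\delta$. The nonempty intervals $J'$ are disjoint unions of cells of $\Pi_{-m}$. Together with the remaining cells, they form partitions that were available to the runner-up in Step 3. So the middle terms sum to at most $V_i(A_i\cap G_{mi})$. This proves \eqref{last} and the theorem.
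\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} determine $1/\epsilon^*$ up to an additive constant.

\begin{corollary}
For all $n\ge2$ and $0<\beta\le\frac1n$, we have $\frac\beta{1+16\beta}\le\epsilon^*(n,\beta)\le\beta$. In particular, for deterministic, non-wasteful, and proportional mechanisms with piecewise constant valuations,
\[
\frac1{n+16}\ \le\ \epsilon^*\Bigl(n,\frac1n\Bigr)\ \le\ \frac1n .
\]
\end{corollary}

For $n=2$ and $\beta=\frac12$, the bound of Theorem~\ref{t:upper} already follows from proportionality. A simpler mechanism does better for two agents.

\begin{proposition}\label{p:two}
For $0<\beta\le\frac12$, there is a deterministic non-wasteful mechanism for two agents with piecewise constant valuations that guarantees $\beta$ and is $\beta(1-\beta)$-strategyproof.
\end{proposition}

\begin{proof}
Among step functions with values in $[0,1]$, let $g_1$ maximize $\int g_1v_1$ subject to $\int g_1v_2\le1-\beta$, and let $g_2$ maximize $\int g_2v_2$ subject to $\int g_2v_1\le\beta$. Both problems are linear programs over the common intervals of constancy. Constant functions show that their optima satisfy $M_1\ge1-\beta$ and $M_2\ge\beta$.

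Give agent 1 the share $\beta g_1+(1-\beta)(1-g_2)$ and agent 2 the rest. Then give each point desired by only one agent entirely to her, which lowers neither value, and cut each interval of constancy in the resulting proportions. The outcome is non-wasteful, and
\[
V_1(A_1)\ge\beta M_1+(1-\beta)^2\ge1-\beta,\qquad V_2(A_2)\ge(1-\beta)M_2+\beta^2\ge\beta .
\]
Whatever agent 1 reports, agent 2 gets at least $\beta$, so agent 1's piece is worth at most $M_1$ to her. Her gain is at most $(1-\beta)(M_1-(1-\beta))\le\beta(1-\beta)$. Likewise agent 1 always gets at least $1-\beta$, so agent 2 can obtain at most $M_2$. Her gain is at most $\beta(M_2-\beta)\le\beta(1-\beta)$.
\end{proof}

\section{Discussion}

For deterministic non-wasteful mechanisms with piecewise constant valuations, guaranteeing each agent $\beta$ costs $\beta-O(\beta^2)$ in strategyproofness. We have not determined the second-order term, and the gap matters for few agents. For two agents and exact proportionality, we know only that $\frac16\le\epsilon^*(2,\frac12)\le\frac14$, where the lower bound is that of \citet{ml}.

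The gain cannot be made to vanish if proportionality is replaced by envy-freeness. At the profiles in part i) of the proof of Theorem~\ref{t:lower}, agents 1 and 2 share all of $\Omega$, so envy-freeness gives each of them at least $\frac12$. That argument then yields $\epsilon\ge\frac16$ for every $n$, as does the argument of Menon and Larson.

Two further questions remain. First, the mechanism of Theorem~\ref{t:upper} uses a grid that is exponential in the largest size of a report. Can the same bound be achieved with polynomially many cuts? Second, our lower bound relies on non-wastefulness, and it does not tell us how small the gain can be when that requirement is dropped.

\end{document}
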